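# Value Functions with Prescribed Semicontinuous Envelopes: a Pure-Jump Example for Mixed Stopping/Control with $\mathcal E^f$-expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumitrescu, Quenez and Sulem studied mixed stopping/control problems under an $\mathcal E^f$-expectation with a Borel terminal reward. They proved that the upper and lower semicontinuous envelopes of the value function are a viscosity subsolution and supersolution of a variational inequality. We construct scalar pure-jump state processes, satisfying their assumptions, for which this theorem has a converse. The data are bounded, the driver is continuous in time, and the control acts through the driver. For these processes, any bounded supersolution and subsolution that enclose a value function become exactly its two envelopes after the reward is changed on a set of Hausdorff dimension zero. In particular, every bounded supersolution is the lower envelope of a value function. If the original reward is continuous, the new one is of Baire class two, and class one does not suffice in general.

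**Key-words:** mixed optimal control/stopping, $\mathcal E^f$-expectation, weak dynamic programming principle, Borel reward, semicontinuous envelope, viscosity solution, free group.

## 1. Introduction

The value function of a Markovian stopping/control problem under a nonlinear expectation has the form
$$u_g(t,x)=\sup_\alpha\sup_\tau\ \mathcal E^{\alpha}_{t,\tau}\big[h(\tau,X_\tau)\mathbf 1_{\tau<T}+g(X_T)\mathbf 1_{\tau=T}\big].\tag{1.1}$$
Here $X$ starts from $x$ at time $t$, and $\mathcal E^\alpha$ is defined by a backward stochastic differential equation (BSDE) with jumps and controlled driver $f$. When $g$ is discontinuous, one studies $u_g$ through its upper and lower semicontinuous (u.s.c. and l.s.c.) envelopes $(u_g)^*$ and $(u_g)_*$.

Barles and Perthame (1987) [2] used this approach for deterministic problems. Bouchard and Touzi (2011) [4] developed it for stochastic control by means of a *weak* dynamic programming principle. Dumitrescu, Quenez and Sulem (2016) [7] proved such a principle for (1.1) with $g$ merely Borel. They deduced that
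$$(u_g)^*\text{ is a viscosity subsolution and }(u_g)_*\text{ is a viscosity supersolution}\tag{1.2}$$
of a Hamilton–Jacobi–Bellman variational inequality. See [8] for an extension to Dynkin games, and El Karoui and Tan [9] for an exact dynamic programming principle under linear expectations.

Property (1.2) gives only one inequality for each envelope, and in familiar examples more is true. Suppose that there is no driver, control or stopping. If $X$ is a Brownian motion, then $u_g$ is smooth before time $T$. If $X$ is a deterministic flow, the envelopes are the value functions of $g^*$ and $g_*$. In both cases each envelope is itself a weak solution. For deterministic control with a u.s.c. reward, Barron and Jensen (1991) [3] characterize $(u_g)^*$ by an equality. One may therefore ask what can be added to (1.2) under the hypotheses of [7].

We answer this question for a class of pure-jump processes, whose jump maps are generic sequences of lifted Möbius transformations. We allow every control set, driver and obstacle of [7], provided that the data are bounded and the driver is continuous in time. The control does not enter the state equation. For these problems we prove the following, for bounded functions on $[0,T[\times\mathbb R$.

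- A pair $(\underline v,\overline v)$ is the pair of envelopes of a value function if and only if $\underline v$ is a supersolution, $\overline v$ is a subsolution, and some value function lies between them (Theorem 4.3).
- The lower envelopes are exactly the supersolutions. The upper envelopes are exactly the subsolutions lying above the least value function (Corollary 4.4).
- In the first statement, the last condition cannot in general be weakened to $\underline v\le\overline v$ (Proposition 4.6).

Thus, before the terminal time and in the generality of [7], nothing can be added to (1.2) except that the envelopes enclose a value function. For instance, both envelopes can be smooth while neither satisfies the equation at any point (Example 4.5). Our rewards are not u.s.c. in general, so we do not address the question on u.s.c. rewards raised in [7, Remark 4.5].

We know of no earlier converse of (1.2). The nearest analogue we know is in classical potential theory, where Cole and Ransford (1997) [5] prove a converse of Cartan's theorem on suprema of subharmonic functions. In our problem, a single exact value function has to produce both envelopes.

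The main step is to show that, on a suitable invariant set, the terminal position of $X$ determines its past. Lacunary Lévy measures are a classical source of singular laws (Orey [12]), and kernels whose starting point can be recovered were studied by Mauldin, Preiss and von Weizsäcker [11]. To recover the *order* of the jumps, we combine lacunarity with the generic freeness of subgroups of Lie groups (Epstein [10]). We then construct rewards by a maximality argument. It plays the role that the multiplicative decomposition of positive submartingales [14] would play for linear expectations.

Section 2 defines the state process and the mixed problem. Section 3 proves that the past can be recovered. Section 4 contains the converse theorem and examines its hypotheses. The Appendix gives the BSDE estimates and the comparison principle that we use.

## 2. Formulation of the problem

### 2.1 The state process

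Fix $T>0$. The filtration is generated by a Brownian motion $W$ and an independent Poisson random measure with intensity $\nu=\sum_{m\ge1}\delta_{2^{-m}}$. The latter amounts to a sequence of independent Poisson processes $N^m$ of rate one. We identify $L^2_\nu$ with $\ell^2$.

Let $\theta=(\theta_m)_{m\ge1}\in\ell^1(\mathbb R^3)$, where $\theta_m=(a_m,b_m,c_m)$ and $|\theta_m|=|a_m|+|b_m|+|c_m|$. Let $F_m$ be the time-one map of
$$\dot x=a_m+b_m\cos2x+c_m\sin2x .$$
It is an analytic diffeomorphism of $\mathbb R$ that commutes with translation by $\pi$. It describes the action on lines through the origin, parametrized by their angle, of the matrix
$$G_m=\exp\begin{pmatrix}-c_m&b_m-a_m\\ a_m+b_m&c_m\end{pmatrix}\in SL_2(\mathbb R).$$
We have $|F_m(x)-x|\le|\theta_m|$ and $|\log F_m'|\le2|\theta_m|$. In particular, $\Lambda:=2e^{2\|\theta\|_1}$ is a Lipschitz constant for all the maps $F_m^{\pm1}$.

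The state process is the solution of
$$X^{t,x}_s=x+\sum_{m\ge1}\int_t^s\big(F_m(X^{t,x}_{r-})-X^{t,x}_{r-}\big)\,dN^m_r .\tag{2.1}$$
This is the state equation of [7] with $\sigma=0$, $\beta(x,2^{-m})=F_m(x)-x$ and $b(x)=\sum_m(F_m(x)-x)$. These coefficients satisfy the assumptions of [7]. Since $\sum_m|\theta_m|N^m_T<\infty$ a.s., the equation can be solved path by path, and $x\mapsto X_s^{t,x}$ is a.s. Lipschitz by Gronwall's lemma.

Let $\Gamma$ be the free group on letters $e_1,e_2,\dots$, acting on $\mathbb R$ by $e_mx=F_m(x)$. Let $\Gamma_m(k)$ be the set of reduced words of length at most $k$ in $e_1^{\pm1},\dots,e_m^{\pm1}$. For $m\ge2$, set
$$\rho_m:=1\wedge\min\big\{|\gamma x-x|+|\gamma'x-x|:\ x\in\mathbb R,\ \ \gamma,\gamma'\in\Gamma_m(4m^2),\ \ \gamma\gamma'\ne\gamma'\gamma\text{ in }\Gamma\big\}.$$
By periodicity, the minimum is attained and depends continuously on $(\theta_1,\dots,\theta_m)$.

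**Definition 2.1.** The sequence $\theta$ is *lacunary* if the set
$$\mathcal M:=\Big\{m\ge2:\ \sum_{j>m}|\theta_j|<e^{-m^3}\rho_m\Big\}$$
is infinite.

**Proposition 2.2.** *The lacunary sequences form a dense $G_\delta$ subset of $\ell^1(\mathbb R^3)$.*

*Proof.* For each $n$, the set of $\theta$ such that $\mathcal M$ contains some $m\ge n$ is open. By Baire's theorem, it suffices to show that this set is dense.

Let $w$ be a nontrivial word in $m$ letters. The analytic map $(\theta_1,\dots,\theta_m)\mapsto w(G_1,\dots,G_m)$ is not identically the identity matrix. Otherwise, by analytic continuation, $w$ would be trivial on all of $SL_2(\mathbb R)^m$, whereas $SL_2(\mathbb R)$ contains free groups of every finite rank. Hence $G_1,\dots,G_m$ are free generators for a dense set of $(\theta_1,\dots,\theta_m)$.

For such parameters $\rho_m>0$. Indeed, two words with a common fixed point give matrices with a common eigenline. These matrices generate a solvable group, and a solvable subgroup of a free group is cyclic.

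Given $\theta$, take $m\ge n$ large, perturb the first $m$ terms so that $\rho_m>0$, and replace the other terms by zero. The new sequence is close to $\theta$ and has $m\in\mathcal M$. $\square$

**From now on, $\theta$ is a fixed lacunary sequence.**

### 2.2 The mixed problem and its variational inequality

Controls are predictable processes with values in a compact set $\mathbf A\subset\mathbb R^p$. Controls and stopping times for the problem started at time $t$ are adapted to the increments of the noise after $t$.

**Assumption 2.3.**

(i) The driver $f(a,t,x,y,z,k)$ is continuous on $\mathbf A\times[0,T]\times\mathbb R^3\times\ell^2$ and $C$-Lipschitz in each variable other than $t$. The function $f(a,t,x,0,0,0)$ is bounded.

(ii) We have $f(a,t,x,y,z,k')-f(a,t,x,y,z,k)\ge\langle\xi,k'-k\rangle$, where $\xi$ is a Borel function of $(a,t,x,y,z,k,k')$ such that $\xi_m\ge-1$ and $|\xi_m|\le\Psi_m$ for some fixed $\Psi\in\ell^2$.

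(iii) The obstacle $h:[0,T]\times\mathbb R\to\mathbb R$ is bounded, continuous, and Lipschitz in $x$ uniformly in $t$.

These are the assumptions of [7], together with boundedness and continuity of $f$ in time. They are in force throughout. A *reward* is a bounded Borel function on $\mathbb R$.

Let $\mathcal E^{\alpha,t,x}_{t,\tau}[\zeta]$ be the value at time $t$ of the BSDE with driver $f(\alpha_r,r,X_r^{t,x},\cdot)$, terminal time $\tau$ and terminal value $\zeta$. For $t\le s\le T$ and a reward $\varphi$, define
$$S_{t,s}\varphi(x):=\sup_\alpha\sup_{t\le\tau\le s}\mathcal E^{\alpha,t,x}_{t,\tau}\big[h(\tau,X^{t,x}_\tau)\mathbf 1_{\tau<s}+\varphi(X^{t,x}_s)\mathbf 1_{\tau=s}\big].$$
The value function of a reward $g$ is $u_g(t,x):=S_{t,T}g(x)$. It satisfies $u_g\ge h$ on $\mathcal O:=[0,T[\times\mathbb R$. For a bounded function $v(t,x)$, we write $v_s:=v(s,\cdot)$. We denote by $v^*$ its least u.s.c. majorant and by $v_*$ its greatest l.s.c. minorant.

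For $k\in\ell^1$ and smooth $\phi$, set
$$H(t,x,y,k):=\sum_mk_m+\max_{a\in\mathbf A}f(a,t,x,y,0,k),\qquad B\phi(t,x):=\big(\phi(t,F_m(x))-\phi(t,x)\big)_{m\ge1}.$$
The variational inequality of [7] becomes
$$\min\big(v-h,\ -\partial_tv-H(t,x,v,Bv)\big)=0\quad\text{on }\mathcal O.\tag{2.2}$$

A bounded u.s.c. function $v$ on $\mathcal O$ is a *subsolution* if, whenever $\phi\in C^{1,2}$ satisfies $\phi\ge v$ with equality at a point of $\mathcal O$, the left side of (2.2) evaluated on $\phi$ is nonpositive at that point. *Supersolutions* are bounded l.s.c. functions with the symmetric property.

Since $B$ acts at a fixed time, a cut-off shows that these notions are local in time. They therefore agree with [7, Definition 4.3], and values at time $T$ play no role. Every supersolution satisfies $v\ge h$. To see this at $z\in\mathcal O$, test at the minimum points of $v+n|\cdot-z|^2$ and let $n\to\infty$.

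**Theorem 2.4** ([7, Theorem 4.4]). *For every reward $g$, the function $(u_g)^*$ is a subsolution and $(u_g)_*$ is a supersolution of (2.2).*

We also need the following properties, which are proved in the Appendix.

**Lemma 2.5.**

(a) *The function $S_{t,s}\varphi$ is Borel and bounded uniformly in $(t,s)$. For $t\le r\le s$ we have $S_{t,s}=S_{t,r}S_{r,s}$. For constant rewards $c\to+\infty$ we have $\inf_{\mathcal O}u_c\to+\infty$.*

(b) *There is $\kappa\ge0$ such that, for all rewards $\varphi,\psi$,*
$$\big((S_{t,s}\varphi-S_{t,s}\psi)^+(x)\big)^2\le e^{\kappa(s-t)}\,\mathbb E\big[\big((\varphi-\psi)^+(X_s^{t,x})\big)^2\big].$$

(c) *Let $v$ be bounded and Borel on $[0,T]\times\mathbb R$. Let $t_n<s_n$ both tend to $t$, and let $x_n\to x$. Then all limit points of $S_{t_n,s_n}v_{s_n}(x_n)$ lie between $(v_*\vee h)(t,x)$ and $(v^*\vee h)(t,x)$.*

By (b), $S_{t,s}$ is continuous under bounded pointwise convergence. Also, $S_{t,s}\varphi(x)\le S_{t,s}\psi(x)$ as soon as $\varphi(X_s^{t,x})\le\psi(X_s^{t,x})$ a.s.

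## 3. Recovery of the past from the present state

In this section $m$ ranges over $\mathcal M$, and $\delta_m:=2^me^{-m^3}\rho_m$. By time homogeneity it suffices to consider $X^y:=X^{0,y}$.

### 3.1 Approximation by words

We extend the Poisson processes to $[0,\infty[$. For fixed $m$, let $i_1,i_2,\dots$ be the labels of the successive jumps of $N^1,\dots,N^m$. They are independent and uniform on $\{1,\dots,m\}$. Set
$$n_m(s):=\sum_{j\le m}N^j_s,\qquad w_m(s):=e_{i_{n_m(s)}}\cdots e_{i_2}e_{i_1}.$$

**Lemma 3.1.** *Almost surely, $n_m(s)/m\to s$ uniformly on $[0,T]$, and for all large $m$,*
$$\sup_{s\le T}|X^y_s-w_m(s)y|\le\Lambda^{2Tm}\delta_m .\tag{3.1}$$

*Proof.* The first assertion follows from the law of large numbers and monotonicity in $s$.

A jump with label $j>m$ increases the error in (3.1) by at most $|\theta_j|$. A jump with label $j\le m$ multiplies it by at most $\Lambda$. The error is therefore at most $\Lambda^{n_m(T)}\sum_{j>m}|\theta_j|N^j_T$. By Markov's inequality, the last sum exceeds $\delta_m$ with probability at most $T2^{-m}$. The Borel–Cantelli lemma concludes the proof. $\square$

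The next lemma holds at *every* point $x$. This matters because the points at which a semicontinuous function must be attained cannot be chosen in advance.

**Lemma 3.2.** *For all large $m$ and all $x,y\in\mathbb R$, the set*
$$\Delta_m(x,y):=\{\eta\in\Gamma_m(2m^2):\ |y-\eta x|\le\Lambda^{3m^2}\delta_m\}$$
*has at most $9m^2$ elements.*

*Proof.* Fix $\eta\in\Delta_m(x,y)$. For each $\eta'\in\Delta_m(x,y)$, the word $\eta^{-1}\eta'$ lies in $\Gamma_m(4m^2)$ and moves $x$ by at most $2\Lambda^{5m^2}\delta_m$. For large $m$ this is less than $\rho_m/2$. By the definition of $\rho_m$, these words commute pairwise. They therefore lie in a cyclic subgroup of $\Gamma$. The $j$-th power of a nontrivial word has length at least $|j|$, so there are at most $8m^2+1$ of them. $\square$

### 3.2 The recovery theorem

**Theorem 3.3.** *For all $y\in\mathbb R$ and $t<s$, the law of $X^{t,y}_s$ has no atoms. Moreover, every countable subset of $\mathbb R$ is contained in a Borel set $D$ of Hausdorff dimension zero with the following properties.*

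(i) *For all $y\in\mathbb R$ and $t\le s$, we have $\mathbf 1_D(X_s^{t,y})=\mathbf 1_D(y)$ a.s.*

(ii) *There are Borel maps $\pi_r:\mathbb R\to\mathbb R$, $0\le r\le T$, with $\pi_0=\mathrm{id}$, such that for all $y\in D$ and $t\le q\le s\le T$,*
$$\pi_{s-q}(X_s^{t,y})=X_q^{t,y}\quad\text{a.s.}$$

*Proof.* **Absence of atoms.** Fix $s>0$ and $y'\in\mathbb R$. By Lemma 3.1, almost surely on $\{X_s^y=y'\}$ and for all large $m$, the word $w_m(s)$ belongs to $\Delta_m(y,y')$ and ends with $e_{i_4}e_{i_3}e_{i_2}e_{i_1}$. The probability that some word of this deterministic set ends in this way is at most $9m^2\cdot m^{-4}$. Hence $P(X^y_s=y')=0$.

**The set $D$.** Write $x\sim y$ if there is an integer $k\ge1$ such that, for all large $m$,
$$\operatorname{dist}\big(y,\Gamma_m(km)x\big)\le\Lambda^{km}\delta_m .\tag{3.2}$$
Inverting a word replaces $k$ by $2k$, and composing two words replaces it by $3k$. Thus $\sim$ is an equivalence relation. Its classes are $F_\sigma$ sets.

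For fixed $x$, $k$ and $m$, the points $y$ satisfying (3.2) are covered by $(2m+1)^{km}$ intervals of length $2\Lambda^{km}\delta_m$. Each class therefore has Hausdorff dimension zero. Let $D$ be the union of the classes of the given points. Lemma 3.1 gives $X^y_s\sim y$ a.s., which proves (i).

**The maps $\pi_r$.** It suffices to construct them on one class. Fix a point $x$ of this class. For $y'\in\mathbb R$, let $\gamma_m(y')$ be the first word $\gamma\in\Gamma_m(m^2)$, in a fixed enumeration, such that $|y'-\gamma x|\le\Lambda^{m^2}\delta_m$. If there is none, take the empty word. Let $\zeta_{m,r}(y')$ consist of the leftmost $\lfloor rm\rfloor$ letters of $\gamma_m(y')$, or of all its letters if there are fewer. For $r>0$, define the Borel maps
$$\hat\pi_r(y'):=\lim_m\zeta_{m,r}(y')^{-1}y',\qquad\pi_r(y'):=\lim_{j\to\infty}\hat\pi_{r(1-1/j)}(y'),$$
with value $0$ when there is no finite limit.

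Let $y\sim x$ and $0<r<s\le T$. We claim that
$$\hat\pi_r(X^y_s)=X^y_{s-r}\quad\text{a.s.}\tag{3.3}$$
The following assertions hold almost surely for all large $m$. Put $w=w_m(s)$, $n=n_m(s)$ and $\gamma=\gamma_m(X_s^y)$. Since $X^y_s\sim x$, we have $|X_s^y-\gamma x|\le\Lambda^{m^2}\delta_m$. Together with (3.1), this gives
$$|y-w^{-1}\gamma x|\le\Lambda^n|wy-\gamma x|\le\Lambda^{3m^2}\delta_m .$$
So $\gamma=w\eta$ for some $\eta$ in the deterministic set $\Delta_m(x,y)$.

Four or more letters of $w$ cancel in this product only if $\eta$ begins with $e_{i_1}^{-1}e_{i_2}^{-1}e_{i_3}^{-1}e_{i_4}^{-1}$. By Lemma 3.2, the probability that some word of $\Delta_m(x,y)$ begins in this way is at most $9m^{-2}$. By the Borel–Cantelli lemma, at most three letters of $w$ cancel for all large $m$. The reduced word $\gamma$ then begins with $e_{i_n}\cdots e_{i_4}$.

Since $r<s$, we have $\lfloor rm\rfloor\le n-3$ for large $m$. Hence $\zeta=\zeta_{m,r}(X^y_s)$ satisfies $\zeta^{-1}w=w_m(\sigma_m)$, where $\sigma_m$ is the time of jump number $n-\lfloor rm\rfloor$. By Lemma 3.1, $\sigma_m\to s-r$ and
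$$|\zeta^{-1}X^y_s-X^y_{\sigma_m}|\le(\Lambda^{Tm}+1)\Lambda^{2Tm}\delta_m\longrightarrow0 .$$
The process $X^y$ is a.s. continuous at the fixed time $s-r$, so (3.3) follows.

Right-continuity at time $0$ now gives $\pi_s(X^y_s)=y$ a.s. for every $y\in D$. Property (ii) follows from (i) and the Markov property at time $q$. $\square$

## 4. Value functions with prescribed envelopes

### 4.1 Optimality principles for subsolutions and supersolutions

Set $u_{\min}:=u_{h(T,\cdot)}$.

**Proposition 4.1.** *If $g$ is continuous, then $u_g$ is continuous on $\mathcal O$. Let $\overline v$ be a subsolution and $\underline v$ a supersolution. Let $R$ bound $|\overline v|$, $|\underline v|$ and $|h|$, and set $\overline v_T:=R$ and $\underline v_T:=-R$. Then $\underline v\ge u_{\min}$ on $\mathcal O$, and*
$$\overline v_t\le S_{t,s}\overline v_s,\qquad\underline v_t\ge S_{t,s}\underline v_s\qquad(0\le t\le s\le T).\tag{4.1}$$

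*Proof.* Let $\varphi$ be a continuous reward and let $s>0$. Put $w_t:=S_{t,s}\varphi$ for $t<s$, and $w_s:=\varphi\vee h_s$. By Theorem 2.4 with horizon $s$, the envelopes of $w$ are a subsolution and a supersolution before time $s$. By Lemma 2.5(c), both equal $\varphi\vee h_s$ at time $s$.

The comparison principle (Lemma A.1) shows that $w$ is continuous. It also gives $\overline v\le w$ if $\overline v_s\le\varphi$. For $s<T$, it gives $\underline v\ge w$ if $\underline v_s\ge\varphi$, because $\underline v\ge h$. Approximating $\overline v_s$ from above and $\underline v_s$ from below by continuous functions, we obtain (4.1), except for its second inequality when $s=T$.

For that case, extend $\underline v$ by $h_T$ at time $T$. This extension is l.s.c., so comparison gives $\underline v\ge u_{\min}\ge u_{-R}$ on $\mathcal O$. $\square$

Taking $\underline v=(u_g)_*$, we see that $u_{\min}$ is the least value function on $\mathcal O$.

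### 4.2 Rewards that attain a bound at one point

Fix a reward $g_0$, a supersolution $\underline v$ and a subsolution $\overline v$ such that
$$\underline v\le u_{g_0}\le\overline v\quad\text{on }\mathcal O.\tag{4.2}$$
Extend $\underline v$ and $\overline v$ to time $T$ as in Proposition 4.1, with $R\ge\|g_0\|_\infty$. Let $D$ and $(\pi_r)$ be as in Theorem 3.3.

**Lemma 4.2.** *Let $z=(t,x)\in\mathcal O$ with $x\in D$.*

(a) *There is a reward $\varphi$ such that $g_0\le\varphi\le R$, $u_\varphi(z)=\overline v(z)$, and $u_\varphi(q,X^z_q)\le\overline v(q,X^z_q)$ a.s. for all rational $q\in\,]t,T[$.*

(b) *There is a reward $\varphi$ such that $-R\le\varphi\le g_0$, $u_\varphi(z)=\underline v(z)$, and $u_\varphi(q,X^z_q)\ge\underline v(q,X^z_q)$ a.s. for all rational $q\in\,]t,T[$.*

*Proof.* Write $X=X^z$ and $I=\{t,T\}\cup(\mathbb Q\,\cap\,]t,T[)$. Let $\mathcal C$ be the set of rewards $\varphi$ such that $g_0\le\varphi\le R$ and
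$$u_\varphi(q,X_q)\le\overline v(q,X_q)\quad\text{a.s. for all }q\in I .$$
This set contains $g_0$ and is closed under increasing limits.

Starting from $\varphi_0=g_0$, choose $\varphi_{j+1}\ge\varphi_j$ in $\mathcal C$ so that $\mathbb E[\varphi_{j+1}(X_T)]$ is within $2^{-j}$ of its supremum over all such choices. The limit $\varphi\in\mathcal C$ is maximal in the following sense: every $\psi\in\mathcal C$ with $\psi\ge\varphi$ satisfies $\psi(X_T)=\varphi(X_T)$ a.s.

Let $d:=(\overline v-u_\varphi)^+$. We must show that $d(z)=0$. Suppose not, and choose $\varepsilon>0$ with $2e^{\kappa T}\varepsilon^2\le d(z)^2$. By (4.1) and Lemma 2.5(a),(b),
$$d(q,y)^2\le e^{\kappa(r-q)}\,\mathbb E\big[d(r,X_r^{q,y})^2\big]\qquad(q\le r).$$
Thus $e^{\kappa q}d(q,X_q)^2$ is a bounded submartingale in the ordinary sense.

Let $J\subset I$ be finite and contain $t$ and $T$. Stop at the first $q\in J$ with $d(q,X_q)<\varepsilon$, or at $T$ if there is none. Optional stopping gives
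$$d(z)^2\le e^{\kappa T}\Big(\varepsilon^2+\|d\|_\infty^2\,P\big(d(q,X_q)\ge\varepsilon\text{ for all }q\in J\big)\Big).$$
The probability on the right is therefore at least $\varepsilon^2/\|d\|_\infty^2$. Let $J$ increase to $I$. By Theorem 3.3(ii), the Borel set
$$A:=\{y:\ d(q,\pi_{T-q}(y))\ge\varepsilon\text{ for all }q\in I\}$$
satisfies $P(X_T\in A)>0$.

Set $\psi:=\varphi+\varepsilon e^{-\kappa T/2}\mathbf 1_A$. Taking $q=T$ in the definition of $A$ shows that $\psi\le R$. Now let $q\in I$ and $y\in D$.

- If $d(q,y)\ge\varepsilon$, then $u_\psi(q,y)\le u_\varphi(q,y)+\varepsilon\le\overline v(q,y)$ by Lemma 2.5(b).
- If $d(q,y)<\varepsilon$, then $X_T^{q,y}\notin A$ a.s. by Theorem 3.3(ii). Hence $u_\psi(q,y)=u_\varphi(q,y)$.

Since $X_q\in D$ a.s., it follows that $\psi\in\mathcal C$. This contradicts maximality and proves (a).

For (b), take a minimal element of the corresponding set of rewards and put $d:=(u_\varphi-\underline v)^+$. The second inequality in (4.1) gives the same submartingale property. The argument then applies with $\psi:=\varphi-\varepsilon e^{-\kappa T/2}\mathbf 1_A$. $\square$

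### 4.3 The converse theorem

**Theorem 4.3.** *Let the state process be (2.1) with $\theta$ lacunary, and let Assumption 2.3 hold. For bounded functions $\underline v,\overline v$ on $\mathcal O$, the following are equivalent.*

(i) *There is a bounded Borel $g$ such that $(u_g)_*=\underline v$ and $(u_g)^*=\overline v$ on $\mathcal O$.*

(ii) *The function $\underline v$ is a supersolution of (2.2), $\overline v$ is a subsolution, and (4.2) holds for some bounded Borel $g_0$.*

*Given $g_0$ as in (ii), one can choose $g$ equal to $g_0$ outside a $\sigma$-compact set of Hausdorff dimension zero. If $g_0$ is continuous, this $g$ is of Baire class at most two.*

*Proof.* Theorem 2.4 shows that (i) implies (ii), with $g_0=g$. Assume (ii).

**Step 1: a dense set of starting points.** We first show that the graphs of $\overline v$ and $\underline v$ over $\mathcal O$ have no isolated points. Let $z=(t,x)\in\mathcal O$, and let $c$ be the upper limit of $\overline v(z')$ as $z'\to z$ with $z'\ne z$. Since $\overline v$ is u.s.c. and $\overline v\ge u_{g_0}\ge h$, we have $h(z)\le c\le\overline v(z)$.

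Apply Lemma 2.5(c) to $\overline v$ with its value at $z$ replaced by $c$. Together with (4.1), this gives
$$\overline v(z)\le\limsup_{s\downarrow t}S_{t,s}\overline v_s(x)\le c .$$
So $c=\overline v(z)$, and $(z,\overline v(z))$ is not isolated. The same argument with lower limits applies to $\underline v$.

We can therefore choose *distinct* points $z_n=(t_n,x_n)\in\mathcal O$, $n\ge1$, with the following property. Every point of the graph of $\overline v$ is a cluster point of $(z_n,\overline v(z_n))_{n\text{ even}}$, and every point of the graph of $\underline v$ is a cluster point of $(z_n,\underline v(z_n))_{n\text{ odd}}$.

Take $D\supset\{x_n:n\ge1\}$ from Theorem 3.3. Let $\varphi_n$ be the reward given at $z_n$ by Lemma 4.2(a) for even $n$, and by Lemma 4.2(b) for odd $n$. By monotonicity and (4.2), for each rational $q\in\,]t_n,T[$,
$$\underline v\le u_{\varphi_n}\le\overline v\quad\text{at }(q,X_q^{z_n}),\quad\text{a.s.}\tag{4.3}$$

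**Step 2: definition of $g$.** Fix a rational $q\in\,]0,T[$. The laws of $X_q^{z_n}$, for those $n$ with $t_n<q$, are pairwise singular. Indeed, let $j\ne n$ and $t_j\le t_n<q$. The set $\{\pi_{q-t_n}=x_n\}$ contains $X_q^{z_n}$ a.s. It contains $X_q^{z_j}$ with probability $P(X^{z_j}_{t_n}=x_n)$. This probability is zero, by the absence of atoms if $t_j<t_n$, and because $x_j\ne x_n$ if $t_j=t_n$.

These countably many laws are therefore carried by pairwise disjoint Borel sets $E_{n,q}$. By (4.3), we may assume that $\underline v\le u_{\varphi_n}\le\overline v$ on $\{q\}\times E_{n,q}$. Define
$$E_n:=\big\{y\in D:\ \pi_{T-t_n}(y)=x_n,\ \ \pi_{T-q}(y)\in E_{n,q}\text{ for all rational }q\in\,]t_n,T[\,\big\}.$$
These Borel sets are pairwise disjoint, and $X_T^{z_n}\in E_n$ a.s. By Lusin's theorem, there are compact sets $K_n\subset E_n$ such that $\varphi_n|_{K_n}$ is continuous and $P(X_T^{z_n}\notin K_n)\le1/n$. Set
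$$g_n:=g_0+(\varphi_n-g_0)\mathbf 1_{K_n},\qquad g:=g_0+\sum_{n\ge1}(\varphi_n-g_0)\mathbf 1_{K_n}.$$

Then $|g|\le R$, and $g=g_0$ outside $\bigcup_nK_n\subset D$. If $g_0$ is continuous, then preimages of open sets under each partial sum are $F_\sigma$. The partial sums are thus of Baire class at most one, and $g$ is of class at most two.

**Step 3: each starting point charges at most one $E_n$.** Let $(t,x)\in\mathcal O$, and suppose that $P(X_T^{t,x}\in E_n)>0$. Then $x\in D$ by Theorem 3.3(i). Also $t\ge t_n$, since otherwise this probability would be at most $P(X_{t_n}^{t,x}=x_n)=0$. By Theorem 3.3(ii), the event
$$\{X_q^{t,x}\in E_{n,q}\text{ for all rational }q>t\text{ sufficiently close to }t\}$$
has positive probability. By Blumenthal's zero–one law, it has probability one. These events are disjoint for different $n$, so $n$ is unique.

Consequently, either $u_g(t,x)=u_{g_0}(t,x)$, or $x\in D$ and $u_g(t,x)=u_{g_n}(t,x)$ for some $n\ge1$ with $t_n\le t$.

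**Step 4: the bounds hold at every point.** Fix $n\ge1$, a rational $q\in\,]t_n,T[$ and $y\in D$. If $y\notin E_{n,q}$, then $X_T^{q,y}\notin E_n$ a.s., so $u_{g_n}(q,y)=u_{g_0}(q,y)$. If $y\in E_{n,q}$, then $u_{g_n}(q,y)$ lies between $u_{g_0}(q,y)$ and $u_{\varphi_n}(q,y)$ by monotonicity. In both cases,
$$\underline v(q,y)\le u_{g_n}(q,y)\le\overline v(q,y).$$

Now let $t\in[t_n,T[$ and $x\in D$. For rational $q\in\,]t,T[$, Lemma 2.5(a),(b) and the invariance of $D$ give
$$S_{t,q}\underline v_q(x)\le u_{g_n}(t,x)\le S_{t,q}\overline v_q(x).$$
Let $q\downarrow t$. By Lemma 2.5(c) and $\overline v\ge h$, we obtain $\underline v(t,x)\le u_{g_n}(t,x)\le\overline v(t,x)$.

By Step 3 and (4.2), it follows that $\underline v\le u_g\le\overline v$ on all of $\mathcal O$. Hence $\underline v\le(u_g)_*$ and $(u_g)^*\le\overline v$.

**Step 5: the bounds are attained.** By Lemma 2.5(b),
$$|u_g(z_n)-u_{\varphi_n}(z_n)|\le2Re^{\kappa T/2}n^{-1/2}\longrightarrow0 .$$
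Here $u_{\varphi_n}(z_n)$ equals $\overline v(z_n)$ for even $n$ and $\underline v(z_n)$ for odd $n$. The choice of the points $z_n$ gives $(u_g)^*\ge\overline v$ and $(u_g)_*\le\underline v$. $\square$

When only one envelope is prescribed, the auxiliary reward $g_0$ disappears from the statement.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, as $g$ ranges over the bounded Borel functions, we have on $\mathcal O$*
$$\{(u_g)_*\}=\{\text{bounded supersolutions of (2.2)}\},$$
$$\{(u_g)^*\}=\{\text{bounded subsolutions }v\text{ of (2.2) with }v\ge u_{\min}\}.$$
*Rewards of Baire class at most two suffice.*

*Proof.* The inclusions from left to right follow from Theorem 2.4 and Proposition 4.1. These two results also show that the value function of a continuous reward is both a subsolution and a supersolution.

Given a supersolution $\underline v$, Lemma 2.5(a) provides a constant $c$ with $u_c\ge\underline v$. Apply Theorem 4.3 with $g_0=c$ and $\overline v=u_c$. Given a subsolution $\overline v\ge u_{\min}$, apply it with $g_0=h_T$ and $\underline v=u_{\min}$. $\square$

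**Example 4.5.** Let $f=0$, $h=-1$ and $g_0=0$, so that $u_{g_0}=0$. Let $l_1,l_2:[0,T[\to[0,1]$ be any nondecreasing right-continuous functions. Then $l_1(t)$ is a subsolution and $-l_2(t)$ is a supersolution. Hence some reward $g$, vanishing outside a set of dimension zero, satisfies
$$(u_g)^*(t,x)=l_1(t),\qquad(u_g)_*(t,x)=-l_2(t)\qquad\text{on }\mathcal O.$$
The envelopes may thus jump at a dense set of times. With $l_1(t)=l_2(t)=t/T$, they are smooth and satisfy their inequalities strictly at every point of $\mathcal O$.

### 4.4 Sharpness of the converse theorem

We finally show that neither the Baire class nor condition (4.2) can be improved in general.

**Proposition 4.6.**

(a) *If $g$ is bounded and of Baire class one, then $(u_g)_*=(u_g)^*$ on a dense subset of $\mathcal O$. In particular, the pair $(-t/T,\,t/T)$ of Example 4.5 is not obtained from such a reward.*

(b) *For $f=0$ and $h=-2$, there are a smooth supersolution $\underline v$ and a smooth subsolution $\overline v$, with $\underline v\le\overline v$, that enclose no value function.*

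*Proof.* (a) By Proposition 4.1 and Lemma 2.5(b), $u_g$ is a pointwise limit of continuous functions on $\mathcal O$. By Baire's theorem, its continuity points are dense.

(b) We have $F_1\ne\mathrm{id}$. Otherwise $e_1$ and $e_2e_1e_2^{-1}$ would act trivially, and every $\rho_m$ would vanish. Choose a bounded open interval $I_1$ at positive distance from $I_2:=F_1(I_1)$, and a compact interval $J\subset I_2$ of positive length.

Let $\Phi$ be the random Lipschitz map $x\mapsto X_{T/2}^{0,x}$. Let $\mu_i$ be the law of $\Phi(U_i)$, where $U_i$ is uniform on $I_i$ and independent of $\Phi$. We claim that $\mu_1$ and $\mu_2$ are not mutually singular.

The sum $\sum_{j\ge2}|\theta_j|N^j_{T/2}$ is arbitrarily small with positive probability. By considering $N^1_{T/2}=0$ and $N^1_{T/2}=1$, we see that $\Phi$ is uniformly close to the identity with positive probability, and uniformly close to $F_1$ with positive probability. Hence $P(J\subset\Phi(I_i))>0$ for $i=1,2$.

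If $\mu_i(A)=0$, then $I_i\cap\Phi^{-1}(A)$ is a.s. Lebesgue-null, and so is its Lipschitz image $\Phi(I_i)\cap A$. Thus $J\cap A$ is Lebesgue-null. This proves the claim, so that $\|\mu_1-\mu_2\|<2$ in total variation.

Choose $\psi\in C_c^\infty(\mathbb R)$ with $|\psi|\le1$, $\psi=1$ on $I_1$ and $\psi=-1$ on $I_2$. Put $c:=\|\sum_m(\psi\circ F_m-\psi)\|_\infty$. Let $\chi:[0,T]\to[0,1]$ be smooth and nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[\delta,T]$. Define
$$d(t):=1-\chi(t)+c\int_0^t\chi(r)\,dr,\qquad\overline v:=\chi\psi+d,\qquad\underline v:=\chi\psi-d .$$
Both functions equal $\psi$ at time $0$ and are bounded in absolute value by $1+c\delta$. Take $c\delta\le1$, so that $\underline v\ge h$. Since $d'=|\chi'|+c\chi$, they are a classical subsolution and supersolution.

Suppose that $\underline v\le u_g\le\overline v$, and put $\varphi:=u_g(T/2,\cdot)$. Since $\varphi\ge-2$, early stopping gives no gain. Therefore $\psi(x)=u_g(0,x)=\mathbb E[\varphi(\Phi(x))]$, and
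$$2=\int\varphi\,d(\mu_1-\mu_2)\le(1+c\delta)\,\|\mu_1-\mu_2\| .$$
This is false for small $\delta$. $\square$

## A. Appendix

**Proof of Lemma 2.5.** By [7, Theorem 2.2], $S_{t,s}\varphi(x)=\sup_\alpha Y_t^\alpha$. Here $Y^\alpha$ solves the reflected BSDE with driver $f(\alpha_r,r,X_r,\cdot)$, obstacle $h(r,X_r)$ for $r<s$, and terminal value $\varphi(X_s)$.

The driver $\bar f:=\max_af(a,\cdot)$ also satisfies Assumption 2.3. For (ii), evaluate $\xi$ at a Borel maximizer associated with $k$. Let $Y$ solve the reflected BSDE with driver $\bar f$. The comparison theorem for reflected BSDEs [13] gives $Y^\alpha\le Y$. By uniqueness, equality holds when $\alpha$ is a predictable maximizer along this solution. Hence $S_{t,s}\varphi(x)=Y_t$.

(a) Apply the measurability and splitting results [7, Theorems 3.7 and 3.4] to $\bar f$ and a one-point control set. They state that $x\mapsto Y_t^{t,x}$ is Borel and that $Y_r^{t,x}=S_{r,s}\varphi(X_r^{t,x})$ a.s. Restricting the reflected BSDE to $[t,r]$ gives the semigroup identity. The bounds, and the assertion on constant rewards, follow by comparison with the ordinary equations $y'=\pm C_0(1+|y|)$ for a suitable constant $C_0$.

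(b) Let $Y$ and $Y'$ correspond to the rewards $\varphi\vee\psi$ and $\psi$, and let $A$ and $A'$ be their reflecting processes. The obstacles agree before time $s$, so the Skorokhod conditions give $(Y_{r-}-Y'_{r-})\,d(A_r-A'_r)\le0$. Apply Itô's formula to $e^{\kappa r}(Y_r-Y'_r)^2$, with $\kappa$ large in terms of $C$. This yields
$$(Y_t-Y_t')^2\le e^{\kappa(s-t)}\,\mathbb E[(Y_s-Y_s')^2].$$
Since $S_{t,s}\varphi\le S_{t,s}(\varphi\vee\psi)$, assertion (b) follows.

(c) For uniformly bounded terminal values $\zeta$, the usual BSDE estimate bounds $\mathbb E\int_{t_n}^\tau f^2\,dr$ along the solution, uniformly in $n$, $\alpha$ and $\tau\le s_n$. Hence
$$\big|\mathcal E^{\alpha,t_n,x_n}_{t_n,\tau}[\zeta]-\mathbb E[\zeta]\big|=O(\sqrt{s_n-t_n}).$$
Moreover, $\mathbb E\sup_{t_n\le r\le s_n}|X_r^{t_n,x_n}-x_n|\le\|\theta\|_1(s_n-t_n)$. These two estimates give the upper bound. The choices $\tau=t_n$ and $\tau=s_n$ give the lower bound. $\square$

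The next lemma uses the standard methods of [1, 6]. We give the proof because the driver may depend on the whole sequence $k$.

**Lemma A.1** (Comparison). *Let $v$ be bounded and u.s.c., and $w$ bounded and l.s.c., on $[0,s]\times\mathbb R$. Suppose that they are a subsolution and a supersolution of (2.2) on $[0,s[\times\mathbb R$, and that $v_s\le w_s$. Then $v\le w$.*

*Proof.* By Assumption 2.3(ii), $H$ is nondecreasing in $k\in\ell^1$. Therefore
$$H(t,x,y,k)-H(t,x',y',k')\le C(|x-x'|+|y-y'|)+(1+C)\|(k-k')^+\|_1 .\tag{A.1}$$

Suppose that $\phi$ touches $v$ from above at $(t,x)$, and let $M\ge1$. We claim that the subsolution inequality remains true when the first $M$ entries of $B\phi(t,x)$ are replaced by $v(t,F_m(x))-v(t,x)$.

To see this, consider each point $p=F_m(x)\ne x$ with $m\le M$. Replace $\phi$ by $(1-\chi)\phi+\chi\cdot(v(t,p)+\delta)$, where $\chi$ is a bump function equal to one at $(t,p)$. Take its support inside $\{v<v(t,p)+\delta\}$, away from $(t,x)$ and from all points $(t,F_j(x))\ne(t,p)$. This is possible because $F_j(x)\to x$. Only finitely many entries of $B\phi(t,x)$ change. The claim follows from (A.1) as $\delta\to0$. The symmetric statement holds for $w$.

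Put $\lambda:=C+1$, $\tilde v:=e^{\lambda t}v$ and $\tilde w:=e^{\lambda t}w$. Suppose that $\Theta:=\sup(\tilde v-\tilde w)>0$. Let
$$\psi(x,y):=\frac{(x-y)^2}{\varepsilon}+\eta\sqrt{1+x^2},$$
where $\eta>0$ is so small that $\sup(\tilde v-\tilde w-\eta\sqrt{1+x^2})\ge\Theta/2$. Maximize
$$\tilde v(t,x)-\tilde w(r,y)-\psi(x,y)-n(t-r)^2 .$$

By the usual penalization argument [6, Section 3], a subsequence of maximizers $(t,r,x,y)$ converges as $n\to\infty$ to a point $(t_\varepsilon,t_\varepsilon,x_\varepsilon,y_\varepsilon)$, together with the values of $v$ and $w$. We have
$$d_\varepsilon:=\tilde v(t_\varepsilon,x_\varepsilon)-\tilde w(t_\varepsilon,y_\varepsilon)\ge\Theta/2 .$$
As $\varepsilon\to0$, the points $x_\varepsilon$ stay bounded and $(x_\varepsilon-y_\varepsilon)^2/\varepsilon\to0$. For small $\varepsilon$, the terminal inequality and semicontinuity force $t_\varepsilon<s$. Since $w\ge h$, we also have $v(t_\varepsilon,x_\varepsilon)>h(t_\varepsilon,x_\varepsilon)$.

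Both differential inequalities are thus available for large $n$. We use them in the modified form above and subtract. The terms $2n(t-r)$ cancel, leaving
$$\lambda\big(\tilde v(t,x)-\tilde w(r,y)\big)\le e^{\lambda t}H(t,x,v(t,x),k)-e^{\lambda r}H(r,y,w(r,y),k').$$
For $m\le M$, the entries $k_m$ and $k'_m$ are bounded, and maximality gives
$$e^{\lambda t}k_m-e^{\lambda r}k'_m\le\psi(F_m(x),F_m(y))-\psi(x,y)\le C_1|\theta_m|\Big(\frac{(x-y)^2}{\varepsilon}+\eta\Big).$$
For $m>M$ we have $|k_m|+|k_m'|\le C_\varepsilon|\theta_m|$, with $C_\varepsilon$ independent of $n$ and $M$. Hence $k$ and $k'$ remain in a compact subset of $\ell^1$ as $n\to\infty$.

Let $n\to\infty$, using the continuity of $H$. Then apply (A.1) and let $M\to\infty$. We obtain
$$\lambda d_\varepsilon\le Cd_\varepsilon+C_2\Big(|x_\varepsilon-y_\varepsilon|+\frac{(x_\varepsilon-y_\varepsilon)^2}{\varepsilon}+\eta\Big),$$
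with $C_2$ independent of $\varepsilon$ and $\eta$. Letting $\varepsilon\to0$ gives $\Theta/2\le C_2\eta$, which is false for small $\eta$. $\square$
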